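\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\RR{\mathbb R}
\def\FF{\mathbb F}
\def\cF{\mathcal F}
\def\cJ{\mathcal J}
\def\cK{\mathcal K}
\def\cZ{\mathcal Z}
\def\cE{\mathcal E}
\def\one{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{Buying Before Signing in an Irreversible Investment Plan\\ with Non Convex Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the optimal entry problem of De Angelis, Ferrari, Martyr and Moriarty (2017) an investor may buy electricity only after signing a delivery contract. We ask what the right to buy earlier is worth, when uncommitted stock has no salvage value. Although prices may be negative, the right is worthless in two situations: when the price reverts linearly to a positive mean under any suitably integrable martingale noise, and when it is a time-homogeneous diffusion with Lipschitz coefficients, nonincreasing drift and bounded positive volatility. Drift and noise cannot both be general. Within a class of smooth mean-reverting drifts and hazard rates of demand, the right is worthless for all contracts, starting points and bounded martingale noises exactly when the drift is of Ornstein-Uhlenbeck form on the time scale that makes demand exponential.
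\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 93E20, 60J60, 91B70.

\noindent\textbf{JEL Classification:} C61, D25, Q41.

\noindent\textbf{Key words:} optimal entry, advance purchase, singular stochastic control, irreversible investment, negative prices, randomised strategies.

\section{Introduction}

In this paper we ask whether an investor who has been offered a delivery contract can gain by buying stock before she signs it. The contract is the one studied by De Angelis, Ferrari, Martyr and Moriarty \cite{DFMM}. At a time $\tau$ of her choice she collects a premium $P_0$ and promises to have a full store of electricity when a consumer arrives, at an independent exponential time $\Theta$. She fills the store irreversibly at a real-valued spot price $X$. If it holds $y$ at time $\Theta$ she pays $X_\Theta\Phi(y)$, with $\Phi$ convex. The offer lapses if the consumer arrives before she has signed.

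In \cite{DFMM} nothing may be bought before $\tau$. This restriction is customary in models of entry followed by control (see \cite{GP}), and it is what allows the problem to be split into two steps. Here, however, the investor already owns the store, and at negative prices she is paid to fill it. A full store makes signing riskless, so the real question concerns a partial stock. Should she buy some electricity while it is cheap, and see how prices move before accepting the risk on the remainder? To our knowledge this question has not been considered.

The closest results concern sequential investment. In \cite[Ch.~10]{DP} a two-stage project driven by a geometric Brownian motion is never left half finished, a conclusion which fails when construction takes time \cite{BS}. In \cite{Dixit} units with increasing returns are installed in a single lump. These conclusions about merging stages come from comparing one-sided thresholds, and no such comparison is available here. The purchasing problem is neither convex nor concave, and its solution may buy at falling or at rising prices \cite{DFM15,DFM19}. Moreover the entry region may be disconnected \cite{DFMM}, as is the investment region in \cite{DMV}.

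We first show that the right to buy early is worthless when $dX_t=\theta(\mu-X_t)dt+dM_t$ with $\theta,\mu>0$, for any martingale $M$ subject to an integrability condition (Theorem \ref{thm:linear}). Spikes and stochastic volatility are allowed, and so are all three regimes of $\Phi$, including the one not treated in \cite{DFMM}. Every strategy loses at least $P_0/(1-c)$ per expected unit of purchases left without a contract, where $c$ is the initial inventory, and this constant is sharp. The proof does not solve either problem. It imitates a given strategy by a random mixture of strategies which sign first. In the reflecting regime it also expresses the value through perpetual American puts. For the Ornstein-Uhlenbeck price this shows that the entry boundary in that regime is continuous and strictly increasing, which \cite[Sec.~4.1.3]{DFMM} leaves open on part of its domain.

A different argument gives the same answer for time-homogeneous diffusions with Lipschitz coefficients, nonincreasing drift and bounded positive volatility (Theorem \ref{thm:diff}). One might then expect it for every mean-reverting price, but this is false. Among the smooth drifts and hazard rates of Assumption \ref{ass:b}, the right is worthless for all contracts, starting points and bounded martingale noises only if the drift is a constant multiple of the hazard rate times $\mu-x$, with $\mu$ constant (Theorem \ref{thm:char}). With exponential demand, therefore, any curvature in the drift, or any seasonal mean such as that of \cite{LS}, makes early buying strictly profitable for some starting point, noise and contract.

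Section \ref{sec:form} formulates the two problems and Section \ref{sec:run} rewrites their costs. Sections \ref{sec:linear} and \ref{sec:diff} treat linear mean reversion and diffusions, and Section \ref{sec:char} proves the converse. A construction and some standard facts are deferred to the appendices.

\section{Problem Formulation}\label{sec:form}

Let $(\Omega,\mathcal A,\PP)$ carry a filtration $\FF=(\cF_t)_{t\ge0}$ satisfying the usual conditions. The demand time $\Theta$ is independent of $\cF_\infty$ and, until Section \ref{sec:char}, exponential with parameter $\lambda>0$. The spot price satisfies
\begin{equation}\label{price}
X_t=x+\int_0^tb_u\,du+M_t,\qquad \EE\int_0^\infty e^{-\lambda t}\big(|X_t|+|b_t|\big)dt<\infty,
\end{equation}
where $b$ is progressively measurable and $M$ is a c\`adl\`ag martingale with $M_0=0$. By a \emph{contract} we mean a triple $(c,P_0,\Phi)$ of the following kind.

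\begin{ass}
The initial inventory $c$ lies in $[0,1)$ and $P_0>0$. The function $\Phi\in C^2([0,1])$ is decreasing and strictly convex, and $\Phi(1)=0$.
\end{ass}

A \emph{strategy} consists of a stopping time $\tau$ with values in $[0,\infty]$ and an adapted, nondecreasing, left-continuous process $\nu$ with $\nu_0=0$ and $C_t:=c+\nu_t\le1$. Its cost is
\begin{equation}\label{cost}
\cJ(\tau,\nu):=\EE\Big[\int_{[0,\Theta)}X_t\,d\nu_t+\big(X_\Theta\Phi(C_\Theta)-P_0\big)\one_{\{\tau<\Theta\}}\Big].
\end{equation}
Thus purchases are paid for whether or not the contract is signed, and on $\{\Theta\le\tau\}$ the stock has no value. We call a strategy \emph{restricted} if $\nu_\tau=0$ a.s., and we set
\[
V:=\inf\{\cJ(\tau,\nu):(\tau,\nu)\text{ restricted}\},\qquad W:=\inf\{\cJ(\tau,\nu):(\tau,\nu)\text{ arbitrary}\}.
\]
When $b_t=\theta(\mu-X_t)$ and $M=\sigma B$ for a Brownian motion $B$ generating $\FF$, the number $V$ is the value studied in \cite{DFMM}. The right to buy before signing is worth $V-W\ge0$. Discounted quantities are understood to vanish at time $\infty$.

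\section{Running Costs and Background Material}\label{sec:run}

We shall compare strategies through their running costs. Write
\[
Y_t:=e^{-\lambda t}X_t,\qquad a_t:=\lambda X_t-b_t,\qquad I_t:=\one_{\{t>\tau\}},\qquad T_y:=\inf\{t\ge0:C_t>y\}.
\]
By left-continuity, $C_t>y$ if and only if $t>T_y$. Describing a monotone control by the times $T_y$ is a standard device (see, e.g., \cite{GT}).

\begin{lemma}\label{lem:run}
For every stopping time $T$,
\begin{equation}\label{Y}
Y_T=\EE\Big[\int_T^\infty e^{-\lambda t}a_t\,dt\,\Big|\,\cF_T\Big].
\end{equation}
For every strategy,
\begin{align}
\cJ(\tau,\nu)&=\int_c^1\EE[Y_{T_y}]\,dy+\EE\int_0^\infty\lambda e^{-\lambda t}I_t\big(X_t\Phi(C_t)-P_0\big)dt\label{layers}\\
&=\EE\int_0^\infty e^{-\lambda t}\Big(a_t\nu_t+\lambda I_t\big(X_t\Phi(C_t)-P_0\big)\Big)dt.\label{run}
\end{align}
\end{lemma}

\begin{proof}
For $A\in\cF_t$ the function $u\mapsto\EE[Y_u\one_A]$ is absolutely continuous on $[t,\infty)$, with derivative $-e^{-\lambda u}\EE[a_u\one_A]$. The function and its derivative are integrable, so it tends to zero. This gives \eqref{Y} at deterministic times, and optional sampling gives it in general. In particular $\EE|Y_T|$ is bounded uniformly in $T$. Integrating out $\Theta$ and using $\int Y\,d\nu=\int_c^1Y_{T_y}dy$ we obtain \eqref{layers}. Then \eqref{run} follows from \eqref{Y} and $\nu_t=\int_c^1\one_{\{t>T_y\}}dy$.
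\end{proof}

We order $\cZ:=[c,1]\times\{0,1\}$ coordinatewise and identify a strategy with the process $Z_t:=(C_t,I_t)$. Strategies are then the adapted, nondecreasing, left-continuous $\cZ$-valued processes started at $(c,0)$. The restricted ones are those which avoid $(c,1]\times\{0\}$.

For the Ornstein-Uhlenbeck price, \cite{DFM15,DFMM} distinguish three regimes by the sign of
\[
k(y):=\lambda+\theta+\lambda\Phi'(y).
\]
If $k>0$ the store is filled as the price falls (the \emph{reflecting} regime). If $k<0$ it is filled all at once when the price is high enough (the \emph{repelling} regime). The case in which $k$ changes sign is not solved there.

\section{The Case of Linear Mean Reversion}\label{sec:linear}

In this section $b_t=\theta(\mu-X_t)$ with $\theta,\mu>0$, and $M$ is any martingale for which \eqref{price} holds. Put $\eta:=P_0/(1-c)$ and, for $(y,i)\in\cZ$,
\begin{align*}
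s(y,i)&:=(\lambda+\theta)(y-c)+\lambda i\,\Phi(y),\\
r(y,i)&:=\theta\mu(y-c)+\lambda iP_0+\lambda\eta(1-i)(y-c).
\end{align*}
By \eqref{run},
\begin{equation}\label{K}
\cK(Z):=\EE\int_0^\infty e^{-\lambda t}\big(X_t\,s(Z_t)-r(Z_t)\big)dt=\cJ(\tau,\nu)-\eta\,\EE\big[\nu_\Theta\one_{\{\Theta\le\tau\}}\big].
\end{equation}
Thus $\cK$ is the cost when unused purchases are refunded at the price $\eta$, and $\cK=\cJ$ for restricted strategies.

One may think of $s$ as an exposure to the price and of $r$ as a fixed income. Since $X$ takes both signs, a comparison valid for all $M$ should reproduce the exposure exactly while earning at least the same income. We achieve this on average over an auxiliary randomisation. The difficulty is that $s$ may rise, fall and rise again along a strategy, and the imitation must itself be irreversible. We therefore use two randomisations, the first of which removes the inventory levels at which $s$ falls.

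\subsection{Two Randomisations}

The function $S(y):=s(y,1)$ is positive and strictly convex on $[c,1]$, with $S'=k$. Let $\bar c$ be its minimiser there. Define $p:\cZ\to[0,1]$ by $p(y,i):=1$ for $y\ge\bar c$, and by
\[
p(y,0):=\frac{y-c}{\bar c-c},\qquad p(y,1):=\frac{S(c)-S(y)}{S(c)-S(\bar c)}\qquad\text{for }y<\bar c.
\]
For $u\in(0,1)$ set
\[
A_u(y,i):=\begin{cases}(c,i),&p(y,i)\le u,\\ (y\vee\bar c,i),&p(y,i)>u.\end{cases}
\]

\begin{lemma}\label{lem:A}
Each $A_u$ is nondecreasing and is continuous along nondecreasing sequences. For all $z\in\cZ$,
\[
\int_0^1s(A_uz)\,du=s(z),\qquad\int_0^1r(A_uz)\,du\ge r(z).
\]
\end{lemma}

\begin{proof}
Convexity of $S$ gives $p(y,1)\ge p(y,0)$. Hence $p$ is continuous and nondecreasing on $\cZ$, which yields the first claim. If $y\ge\bar c$ then $A_u(y,i)=(y,i)$. If $y<\bar c$ then $A_u(y,i)$ equals $(\bar c,i)$ with weight $p(y,i)$ and $(c,i)$ otherwise. The weights were chosen to preserve the mean of $s$. The mean inventory is $c+p(y,i)(\bar c-c)\ge y$, and $r(\cdot,i)$ is affine and increasing.
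\end{proof}

Next consider the ratio $r(y,1)/S(y)$ on $[c,1]$. It is strictly increasing on $[c,\bar c]$. For every $\kappa>0$ the function $r(\cdot,1)-\kappa S$ is strictly concave, so the superlevel sets of the ratio are intervals and its maximum $\kappa_*$ is attained at a single point $y_*$. It follows that $y_*\ge\bar c$ and that the ratio is nonincreasing on $[y_*,1]$. This point plays the role of the minimal lump in \cite{Dixit}.

Let $S^{-1}$ be the inverse of $S$ on $[y_*,1]$. For $\varsigma\in[0,S(1)]$ and $v\in(0,1)$ define
\[
D_v(\varsigma):=\begin{cases}(c,0),&\varsigma\le vS(y_*),\\ (y_*,1),&vS(y_*)<\varsigma\le S(y_*),\\ (S^{-1}(\varsigma),1),&\varsigma>S(y_*),\end{cases}
\qquad
H(\varsigma):=\begin{cases}\kappa_*\varsigma,&\varsigma\le S(y_*),\\ r(S^{-1}(\varsigma),1),&\varsigma>S(y_*).\end{cases}
\]
Each $D_v$ is nondecreasing and left-continuous and avoids $(c,1]\times\{0\}$. Since $s(c,0)=r(c,0)=0$,
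\begin{equation}\label{D}
\int_0^1s(D_v\varsigma)\,dv=\varsigma,\qquad\int_0^1r(D_v\varsigma)\,dv=H(\varsigma).
\end{equation}

\begin{lemma}\label{lem:H}
On $\cZ_+:=[\bar c,1]\times\{0,1\}$ the function $s$ is nondecreasing with values in $[0,S(1)]$, and $r\le H\circ s$. Moreover $H$ is concave.
\end{lemma}

\begin{proof}
The first claim holds because $S$ increases on $[\bar c,1]$ and $\Phi\ge0$. For $i=1$ the inequality follows from the definition of $\kappa_*$. For $i=0$ we use that $H(\varsigma)/\varsigma$ is nonincreasing, so that
\[
H(s(y,0))\ge\frac{r(1,1)}{S(1)}\,s(y,0)=\frac{\theta\mu+\lambda\eta}{\lambda+\theta}\,s(y,0)=r(y,0).
\]
If $y_*=1$ then $H$ is linear. If $y_*<1$, maximality gives $\theta\mu\le\kappa_*k(y_*)$. Hence $H'(S(y))=\theta\mu/k(y)$ is decreasing and at most $\kappa_*$ for $y>y_*$.
\end{proof}

\subsection{Comparison of the Two Problems}

\begin{theorem}\label{thm:linear}
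Let \eqref{price} hold with $b_t=\theta(\mu-X_t)$ and $\theta,\mu>0$. For every contract and every strategy,
\begin{equation}\label{main}
\cJ(\tau,\nu)\ \ge\ V+\frac{P_0}{1-c}\,\EE\big[\nu_\Theta\one_{\{\Theta\le\tau\}}\big].
\end{equation}
In particular $W=V$, and every strategy which attains $W$ is restricted.
\end{theorem}

\begin{proof}
By \eqref{K} we must show that $\cK(Z)\ge V$.

Step 1. By Lemma \ref{lem:A} each $A_uZ$ is a strategy, and Fubini's theorem gives
\[
\int_0^1\cK(A_uZ)\,du\le\cK(Z).
\]
It therefore suffices to consider strategies whose inventory stays in $\{c\}\cup[\bar c,1]$.

Step 2. For such a strategy let $F:=\{T_c<\tau\}$ be the event that buying precedes signing. On $F$ the process $Z$ equals $(c,0)$ up to time $T_c$ and lies in $\cZ_+$ afterwards. By Lemma \ref{lem:H}, on $F$ the exposure $s(Z_t)$ is nondecreasing in $t$ and $r(Z_t)\le H(s(Z_t))$. Define
\[
Z^v_t:=D_v(s(Z_t))\ \text{ on }F,\qquad Z^v_t:=Z_t\ \text{ off }F.
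\]
Both formulae give $(c,0)$ for $t\le T_c\wedge\tau$, and $F\in\cF_{T_c\wedge\tau}$, so $Z^v$ is adapted. It is nondecreasing and left-continuous, and it avoids $(c,1]\times\{0\}$ both on and off $F$. Thus it is a restricted strategy, and \eqref{D} gives
\[
V\le\int_0^1\cK(Z^v)\,dv\le\cK(Z).
\]

Finally, on $\{\nu_\tau>0\}$ the process $\nu$ is positive on a nonempty interval before $\tau$. The expectation in \eqref{main} is therefore positive unless the strategy is restricted.
\end{proof}

\begin{remark}
If $k(1)\le0$, the theorem remains true when $\mu$ is a nonnegative progressively measurable process. Indeed Step 1 only uses the sign of $\mu$. Also $\bar c=1$, so Step 2 merely replaces $(1,0)$ by $(1,1)$, which changes neither $s$ nor $r$.
\end{remark}

\subsection{The Value When $k(c)\ge0$}

Let $\Pi(K):=\sup_T\EE[e^{-\lambda T}(K-X_T)]$ be the value of a perpetual American put on the spot price. Put $\mathsf K(\kappa):=((\lambda+\theta)\kappa-\theta\mu)/\lambda$. By \eqref{Y}, for every stopping time $T$,
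\begin{equation}\label{put}
(\lambda+\theta)\,\EE\int_T^\infty e^{-\lambda t}(X_t-\kappa)\,dt=\EE\big[e^{-\lambda T}\big(X_T-\mathsf K(\kappa)\big)\big].
\end{equation}
The strikes which correspond to the slopes $\kappa_*$ and $\theta\mu/k(y)$ of $H$ are
\begin{equation}\label{strike}
K_*(c):=\max_{y\in[c,1]}\frac{(\lambda+\theta)P_0-\theta\mu\Phi(y)}{(\lambda+\theta)(y-c)+\lambda\Phi(y)},\qquad x_0(y):=-\frac{\theta\mu\Phi'(y)}{k(y)}.
\end{equation}

\begin{prop}\label{prop:put}
In the setting of Theorem \ref{thm:linear}, if $k(c)\ge0$ then
\begin{equation}\label{formula}
W=V=-\frac1{\lambda+\theta}\Big(S(y_*)\,\Pi(K_*(c))+\int_{y_*}^1k(y)\,\Pi(x_0(y))\,dy\Big).
\end{equation}
\end{prop}

\begin{proof}
Here $\cZ_+=\cZ$, so $s(Z_t)$ is nondecreasing for every strategy. With $\rho_\varsigma:=\inf\{t:s(Z_t)>\varsigma\}$, Lemma \ref{lem:H} and \eqref{put} give
\begin{equation}\label{lower}
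\cJ\ge\cK\ge\int_0^{S(1)}\EE\int_{\rho_\varsigma}^\infty e^{-\lambda t}\big(X_t-H'(\varsigma)\big)dt\,d\varsigma\ge-\frac1{\lambda+\theta}\int_0^{S(1)}\Pi\big(\mathsf K(H'(\varsigma))\big)d\varsigma.
\end{equation}
The last expression is the right-hand side of \eqref{formula}.

For the reverse inequality, note that $\Pi(K)=K-x+\sup_T\EE\int_0^Te^{-\lambda t}(a_t-\lambda K)dt$. This reward process is continuous on $[0,\infty]$ and dominated by an integrable variable. By \cite[App.~D]{KS98} an optimal time $T(K)$ is the first $t$ at which
\[
\operatorname*{ess\,sup}_{T\ge t}\EE\Big[\int_t^Te^{-\lambda u}(a_u-\lambda K)du\,\Big|\,\cF_t\Big]=0,
\]
and so $T(K)$ is nonincreasing in $K$.

Take a partition $y_*=y_0<\dots<y_n=1$. Let $(\Delta s_j,\Delta r_j)$, $0\le j\le n$, be the increments of $(s,r)$ along $(c,0),(y_0,1),\dots,(y_n,1)$. The strikes $K_j:=\mathsf K(\Delta r_j/\Delta s_j)$ are nonincreasing because $H$ is concave, and $K_0=K_*(c)$. Moving to $(y_j,1)$ at time $T(K_j)$ therefore defines a restricted strategy. By \eqref{put} its cost is $-(\lambda+\theta)^{-1}\sum_j\Delta s_j\,\Pi(K_j)$. Since $\Pi$ is Lipschitz, this tends to the right-hand side of \eqref{formula} as the mesh tends to zero.
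\end{proof}

Now let $M=\sigma B$ with $\sigma>0$, and let $\phi$ be the positive decreasing solution of $\frac12\sigma^2\phi''+\theta(\mu-x)\phi'=\lambda\phi$. The put problem is then classical; up to an affine change of payoff it is the auxiliary problem of \cite[Sec.~4.1.2]{DFMM}. Its stopping set is $(-\infty,\chi(K)]$, where $\chi$ is the inverse of the increasing homeomorphism $x\mapsto x-\phi(x)/\phi'(x)$ of $\RR$.

\begin{coroll}\label{cor:OU}
For the Ornstein-Uhlenbeck price and $k(c)\ge0$, immediate entry is optimal if and only if $x\le\ell_*(c):=\chi(K_*(c))$. The boundary $\ell_*$ is continuous and strictly increasing on $\{c\in[0,1):k(c)\ge0\}$.
\end{coroll}

\begin{proof}
If $x\le\ell_*(c)$, all the strategies just constructed have $\tau=0$. Conversely, if $\tau=0$ then $\rho_\varsigma=0$ for $\varsigma<S(c)$. By \eqref{lower} the cost then exceeds $V$ by at least $S(c)(\Pi(K_*)-K_*+x)/(\lambda+\theta)$, which is positive for $x>\ell_*(c)$.

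Continuity of $K_*$ is clear from \eqref{strike}. For $c'>c$, test the maximum defining $K_*(c')$ at $y_*\vee c'$. The numerator is at least its positive value at $y_*$, and the denominator is strictly smaller than $S(y_*)$. Hence $K_*(c')>K_*(c)$.
\end{proof}

\begin{remark}
The constant in \eqref{main} cannot be increased. In the setting of Corollary \ref{cor:OU}, take $x$ so low that all the puts are exercised at once. Then $V=(1-c)x-P_0$, and equality holds for the strategy which fills the store at time zero and never signs.
\end{remark}

\section{The Case of a Diffusion Price}\label{sec:diff}

If the drift is not linear, the price enters the running cost through two different functions and the imitation above breaks down. For diffusions we can use instead the order in which price levels are visited.

\begin{ass}\label{ass:diff}
The price solves $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ for a Brownian motion $B$ generating $\FF$. The functions $b,\sigma:\RR\to\RR$ are Lipschitz, $b$ is nonincreasing, and $\sigma$ is bounded and strictly positive.
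\end{ass}

The standard facts that we need, including \eqref{price}, are collected in Appendix \ref{app:facts}. The function $a(x):=\lambda x-b(x)$ is strictly increasing and has a zero $x_a$. For an open interval $O$ with exit time $\tau_O$ put
\[
g_O(x):=\EE_x\int_0^{\tau_O}e^{-\lambda t}a(X_t)\,dt.
\]
By \eqref{Y} this is the extra cost of buying one unit now rather than at $\tau_O$.

\begin{lemma}\label{lem:exc}
Let $O=(x_-,x_+)$ be such that $g_O$ takes a negative value. If $O'=(x'_-,x'_+)$ contains $x_-$ and $x'_+\le x_+$, then $g_{O'}(x_-)\le0$.
\end{lemma}

\begin{proof}
The hypothesis forces $x_-<x_a$. The claim is obvious if $x'_+\le x_a$, so assume $x_a<x'_+$. For $z\in(x_a,x_+)$ the strong Markov property gives $g_O(z)\ge\min\{0,g_O(x_a)\}$. Hence $g_O$ attains its minimum $m<0$ at some $z\in(x_-,x_a]$.

Suppose that $d:=g_{O'}(x_-)>0$. Since $a\le0$ below $z$, stopping at the hitting time of $z$ gives $d\le\kappa\,g_{O'}(z)$ for some $\kappa\in[0,1]$. Thus $g_{O'}(z)\ge d$. With $\rho$ the exit time from $(x_-,x'_+)$ we obtain
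\[
d+|m|\le(g_{O'}-g_O)(z)=\EE_z\big[e^{-\lambda\rho}(g_{O'}-g_O)(X_\rho)\big]\le\max\{d,|m|\},
\]
which is impossible.
\end{proof}

We first confine the inventory to the grid $y_j:=c+j\delta$, $0\le j\le N$, where $\delta:=(1-c)/N$. Let
\[
f^i_j(x):=a(x)(y_j-c)+\lambda i\big(x\Phi(y_j)-P_0\big)
\]
be the running cost in state $(y_j,i)$. Define $u_N(x):=\EE_x\int_0^\infty e^{-\lambda t}f^1_N(X_t)dt$ and
\begin{align*}
u_j(x)&:=\inf_T\EE_x\Big[\int_0^Te^{-\lambda t}f^1_j(X_t)dt+e^{-\lambda T}u_{j+1}(X_T)\Big],&&j<N,\\
v_j(x)&:=\inf_\tau\EE_x\Big[\int_0^\tau e^{-\lambda t}f^0_j(X_t)dt+e^{-\lambda\tau}u_j(X_\tau)\Big],&&j\le N.
\end{align*}
These functions are Lipschitz and $v_j\le u_j\le u_{j+1}$. Also $v_N=u_N$, because $f^1_N=f^0_N-\lambda P_0$. The number $v_j(x)$ is the cost of buying up to $y_j$ at once and obeying the restriction afterwards. The next lemma says that if one advance purchase is profitable, then so is a further one.

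\begin{lemma}\label{lem:prop}
If $v_m(x)<v_{m-1}(x)$, then $m<N$ and $v_{m+1}(x)<v_m(x)$.
\end{lemma}

\begin{proof}
We have $v_m(x)<u_{m-1}(x)\le u_m(x)$, so $m<N$. Let $O=(x_-,x_+)$ be the component of $\{v_m<u_m\}$ containing $x$. Then $\tau:=\tau_O$ is optimal for $v_m(x)$.

Step 1. Using $\tau$ as a candidate for $v_{m-1}(x)$, together with $u_{m-1}\le u_m$, we find
\[
0<v_{m-1}(x)-v_m(x)\le-\delta\,g_O(x).
\]
Hence $g_O(x)<0$.

Step 2. We claim that $u_m(x_+)=u_{m+1}(x_+)$ if $x_+<\infty$. First, $x_+\Phi(y_m)>P_0$. Otherwise $f^1_m\le f^0_m$ on $O$, and the submartingale property of $u_m$ at time $\tau$ would give $u_m(x)\le v_m(x)$. If the claim were false, both $u_m<u_{m+1}$ and $f^1_m>f^0_m$ would hold on an interval around $x_+$. With $\rho$ the exit time from this interval,
\[
u_m(x_+)=\EE_{x_+}\Big[\int_0^\rho e^{-\lambda t}f^1_m(X_t)dt+e^{-\lambda\rho}u_m(X_\rho)\Big]>v_m(x_+).
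\]
This contradicts $v_m(x_+)=u_m(x_+)$.

Step 3. Let $T:=\inf\{t\ge\tau:u_m(X_t)=u_{m+1}(X_t)\}$ be the time of the next purchase. We show that
\[
\alpha:=\EE_x\int_0^Te^{-\lambda t}a(X_t)dt<0.
\]
By Step 2, $T=\tau$ unless $X_\tau=x_-$ and $x_-$ belongs to a component $O'$ of $\{u_m<u_{m+1}\}$. If there is no such component then $\alpha=g_O(x)<0$. If there is one, it does not contain $x_+$, so Lemma \ref{lem:exc} applies and
\[
\alpha=g_O(x)+\EE_x\big[e^{-\lambda\tau}\one_{\{X_\tau=x_-\}}\big]\,g_{O'}(x_-)<0.
\]

Step 4. For $j\in\{m-1,m,m+1\}$, the submartingale property and $u_j\le u_{m+1}$ give
\[
v_j(x)\le\EE_x\Big[\int_0^\tau e^{-\lambda t}f^0_j(X_t)dt+\int_\tau^Te^{-\lambda t}f^1_j(X_t)dt+e^{-\lambda T}u_{m+1}(X_T)\Big]=G(y_j),
\]
with equality for $j=m$. Here $G(y)=\alpha y+\beta\Phi(y)+\text{const}$ and $\beta:=\EE_x\int_\tau^T\lambda e^{-\lambda t}X_tdt$. By hypothesis $G(y_m)<G(y_{m-1})$. If $\beta\ge0$ then $G$ is strictly decreasing, and if $\beta<0$ it is concave. In both cases $G(y_{m+1})<G(y_m)$, whence $v_{m+1}(x)<v_m(x)$.
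\end{proof}

\begin{theorem}\label{thm:diff}
Under Assumption \ref{ass:diff}, $W=V$ for every initial price and every contract.
\end{theorem}

\begin{proof}
Lemma \ref{lem:prop} cannot be iterated past $N$, so its hypothesis never holds. Thus $v_0\le v_1\le\dots\le v_N$ on $\RR$. Consider any strategy with inventory on the grid. Add to its accumulated discounted running cost the term $e^{-\lambda t}v_j(X_t)$ in state $(y_j,0)$, and $e^{-\lambda t}u_j(X_t)$ in state $(y_j,1)$. The sum is a submartingale between the at most $N+1$ changes of state, and it can only increase at those changes. By \eqref{run} the strategy costs at least $v_0(x)$.

On the other hand, concatenating the optimal times for $v_0,u_0,\dots,u_{N-1}$ gives a restricted strategy of cost $v_0(x)$. Hence every grid strategy costs at least $V$. Rounding the inventory of an arbitrary strategy up to the grid changes \eqref{run} by $O(1/N)$. Letting $N\to\infty$ we obtain $W\ge V$.
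\end{proof}

\section{A Characterisation of Linear Mean Reversion}\label{sec:char}

We now allow a nonlinear, time-dependent drift and a variable hazard rate of demand.

\begin{ass}\label{ass:b}
The function $\lambda(\cdot)\in C^1([0,\infty))$ lies between two positive constants. The drift $b\in C^1([0,\infty)\times\RR)$ has $b_x$ bounded. There are $b_0,\bar x>0$ such that $b(t,x)\ge b_0$ for $x\le0$ and $b(t,x)\le0$ for $x\ge\bar x$.
\end{ass}

The problem started at $(t_0,x)$ has the cost \eqref{cost}, with
\[
\PP(\Theta>t)=e^{-\int_{t_0}^t\lambda(u)du},\qquad X_t=x+\int_{t_0}^tb(u,X_u)\,du+M_t,\qquad t\ge t_0,
\]
where $M$ is a bounded c\`adl\`ag martingale and $M_{t_0}=0$. The sign conditions on $b$, applied to $X-M$, bound $X$ in terms of $x$, $\bar x$ and $\sup|M|$. The time change $t\mapsto\int_0^t\lambda$ replaces $(\lambda,b)$ by $(1,b/\lambda)$ and preserves both \eqref{cost} and Assumption \ref{ass:b}. \emph{Until Theorem \ref{thm:char} we therefore take $\lambda\equiv1$.}

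Let $\xi^{t,z}$ solve $\dot\xi_u=b(u,\xi_u)$ with $\xi_t=z$. There is $z_0>0$ such that $b>0$ on $(-\infty,z_0]$, so for $z>0$ this flow stays in $[z\wedge z_0,z\vee\bar x]$. The function
\[
R(t,z):=\int_t^\infty e^{-(u-t)}\xi^{t,z}_u\,du
\]
is continuous, and $R(t,0)>0$. For $x<0<z$ define
\begin{equation}\label{rho}
q(t,x,z):=\frac{b(t,x)-x}{z}>0,\qquad\varrho(t,x,z):=\frac{x+q(t,x,z)R(t,z)}{1+q(t,x,z)}.
\end{equation}

These quantities have the following meaning. Suppose that the price is $x$ and that, after a short time $h$, it will spike to $z$ with probability $qh$. To first order, a buyer with no contract is then indifferent between buying now and waiting, and $\varrho$ is the average discounted price while she waits. For an investor with a shortfall, $\varrho$ measures the cost of being under contract during this wait. If it depends on $z$, she may wish to learn $z$ before signing.

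\begin{lemma}\label{lem:rigid}
Suppose that $b$ is not of the form $\vartheta(\mu-x)$ with constants $\vartheta,\mu>0$. Then there are $t\ge0$, $x<0$ and $z_1,z_2>0$ with $0<\varrho(t,x,z_1)<\varrho(t,x,z_2)$.
\end{lemma}

\begin{proof}
The function $\varrho(t,x,\cdot)$ is continuous and tends to $m(t):=R(t,0)>0$ as $z\downarrow0$. If the conclusion fails, it is therefore identically $m(t)$, for every $t$ and $x<0$. By \eqref{rho} this means
\[
\frac{R(t,z)-m(t)}{z}=\frac{m(t)-x}{b(t,x)-x},\qquad x<0<z.
\]
Both sides must equal a number $\kappa(t)>0$ which depends only on $t$. Hence
\begin{equation}\label{neg}
R(t,z)=m+\kappa z\quad(z>0),\qquad\kappa\,b(t,x)=m-(1-\kappa)x\quad(x<0).
\end{equation}
Along any flow line, $t\mapsto R(t,\xi_t)$ is $C^1$ with derivative $R(t,\xi_t)-\xi_t$. Applying this to two distinct positive flow lines shows that $m$ and $\kappa$ are $C^1$. The same identity then gives
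\begin{equation}\label{pos}
\kappa\,b(t,z)=m-(1-\kappa)z-m'-\kappa'z\qquad(z>0).
\end{equation}
As $b(t,\cdot)$ is $C^1$ at zero, \eqref{neg} and \eqref{pos} force $m'=\kappa'=0$. Thus $b=(m-(1-\kappa)x)/\kappa$ everywhere, and $b(t,\bar x)\le0$ gives $\kappa<1$. This is the excluded form.
\end{proof}

\begin{prop}\label{prop:ex}
Suppose that $0<\varrho(t_0,x,z_1)<\varrho(t_0,x,z_2)$. Then there are a bounded continuous martingale $M$ and a contract with $c=0$ such that $W<V$ in the problem started at $(t_0,x)$.
\end{prop}

The construction is given in Appendix \ref{app:ex}. We now return to a general hazard rate.

\begin{theorem}\label{thm:char}
Under Assumption \ref{ass:b} the following are equivalent.
\begin{itemize}
\item[i)] $W=V$ for every contract, every starting point $(t_0,x)$ and every bounded martingale $M$, on any filtered probability space.
\item[ii)] The same holds with $M$ required to be continuous.
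\item[iii)] $b(t,x)=\lambda(t)\,\vartheta\,(\mu-x)$ for some constants $\vartheta,\mu>0$.
\end{itemize}
\end{theorem}

\begin{proof}
After the time change, iii) implies i) by Theorem \ref{thm:linear}. Clearly i) implies ii). If iii) fails, Lemma \ref{lem:rigid} and Proposition \ref{prop:ex} show that ii) fails.
\end{proof}

\section{Conclusion}

The prohibition of purchases before entry in \cite{DFMM} costs the investor nothing. The policies found there, including those with a kinked entry boundary, remain optimal when it is lifted. The Ornstein-Uhlenbeck price has this property for two independent reasons: its drift is linear, and it is a time-homogeneous diffusion with monotone drift. Within Assumption \ref{ass:b} and with exponential demand, only linear reversion to a constant mean gives the property for all noises and contracts.

The converse is qualitative. Its contracts have small penalties and premiums, and its noise is not a Brownian motion. We have not determined how large $V-W$ can be, nor whether a seasonal mean with constant volatility can make it positive.

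\appendix
\section{A Proof from Section \ref{sec:char}}\label{app:ex}

\emph{Proof of Proposition \ref{prop:ex}.} We shift time so that $t_0=0$. Steps 1--4 give an example with one jump, and Step 5 removes the jump.

\medskip
Step 1. \emph{The contract.} For $i=1,2$ write $q_i,\varrho_i$ for the values of \eqref{rho} at $(0,x,z_i)$, and set
\[
\beta_i:=1+q_i,\qquad\alpha_i:=\varrho_i\beta_i>0,\qquad D:=\alpha_1+\alpha_2,\qquad\underline z:=\min\{z_0,z_1,z_2\}.
\]
Fix $P\in(\varrho_1,\varrho_2)$ and $L>P/\min\{\varrho_1,\underline z\}$. Since $\alpha_1<P\beta_1$ and $P\beta_2<\alpha_2$, there is $y_0\in(0,1)$ with
\begin{equation}\label{gap}
Dy_0+\tfrac12(\alpha_1+P\beta_2)<\Lambda:=\tfrac12\min\{D,\,P(\beta_1+\beta_2)\}.
\end{equation}
Let $\Psi(y):=(1-y)^2+L(1-y)^{2n}$, with $n$ so large that $\Psi(y_0)\le1$. For small $h>0$ we take $c=0$, $\Phi=h^2\Psi$ and $P_0=h^2P$. All error terms in Steps 2--4 refer to $h\downarrow0$ and are uniform over strategies.

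\medskip
Step 2. \emph{The price.} Let $\xi:=\xi^{0,x}$ and $g(t):=e^{-t}\xi_t$, so that $g'(0)=b(0,x)-x=:\gamma>0$. Put
\[
p_i:=\frac{e^h\big(g(h)-x+Dh^3\big)}{z_i}=q_ih+o(h),\qquad w_i:=\frac{\xi_h-p_iz_i}{1-p_i}=x+o(1).
\]
Take a fair coin $\iota\in\{1,2\}$ and an independent Brownian motion $(B_u)_{u\le1}$. Choose an event $F\in\sigma(\iota,B_1)$ with $\PP(F\,|\,\iota)=p_\iota$. Up to null sets, let $\cF_t$ be trivial for $t<h^2$, equal to $\sigma(\iota)$ for $h^2\le t<h$, and equal to $\sigma(\iota,B)$ for $t\ge h$.

The price follows $\xi$ before time $h$. It then jumps to $z_\iota$ on $F$ and to $w_\iota$ off $F$, and follows the flow afterwards. The jump has conditional mean zero, so it defines a bounded martingale $M$. The price is bounded uniformly in $h$ and is negative on $[0,h)$.

Let $T^*:=\infty$ on $F$ and $T^*:=h$ off $F$. Then
\begin{align}
\EE\Big[\int_0^{T^*}e^{-t}X_t\,dt\,\Big|\,\iota=i\Big]&=\int_0^hg(t)\,dt+p_ie^{-h}R(h,z_i)=\alpha_ih+o(h),\label{al}\\
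\EE\Big[\int_0^{T^*}e^{-t}dt\,\Big|\,\iota=i\Big]&=1-e^{-h}+p_ie^{-h}=\beta_ih+o(h).\label{be}
\end{align}
The choice of $p_i$ gives $\EE[Y_{T^*}|\,\iota]=x-Dh^3$. For small $h$ the excess price $\Delta_t:=Y_t-\EE[Y_{T^*}|\cF_t]$ satisfies
\begin{equation}\label{Delta}
\Delta_t\ge\begin{cases}Dh^3=\Delta_0,&t<h^2,\\ \gamma h^2/2,&h^2\le t<h,\\ \kappa_0\,|e^{-t}-e^{-T^*}|,&h\le t\le\infty,\end{cases}
\end{equation}
where $\kappa_0:=\min\{\underline z,b_0,|x|/2\}$. Indeed $\Delta_t=g(t)-x+Dh^3$ for $t<h$. For $t\ge h$ we have $\Delta_t=Y_t\ge\underline z\,e^{-t}$ on $F$. Off $F$ we have $\Delta_t=Y_t-Y_h$. There $\dot Y_t\ge b_0e^{-t}$ while the price is negative, and afterwards $\Delta_t\ge-Y_h\ge|x|/2$.

Normalise the cost by $\cE:=h^{-3}(\cJ-x+Dh^3+h^2P)$. Using \eqref{layers} and $\Psi(\nu_t)=\int_0^1|\Psi'(y)|\one_{\{t\le T_y\}}dy$, we find
\begin{equation}\label{E}
h^3\cE=\int_0^1\EE\Big[\Delta_{T_y}+h^2|\Psi'(y)|\int_0^{T_y}e^{-t}I_tX_t\,dt\Big]dy+h^2P\,\EE\int_0^\infty e^{-t}(1-I_t)\,dt.
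\end{equation}

Step 3. \emph{A strategy which buys first.} Buy $y_0$ at time zero and the remainder at $T^*$. Sign at time $h^2$ if $\iota=1$, and at $T^*$ if $\iota=2$. By \eqref{al}, \eqref{be} and \eqref{E},
\[
\cE=Dy_0+\tfrac12\big(\Psi(y_0)\alpha_1+P\beta_2\big)+o(1).
\]
The limit is smaller than $\Lambda$ by \eqref{gap}.

\medskip
Step 4. \emph{Restricted strategies.} We show that they satisfy $\cE\ge\Lambda-o(1)$. The number $\bar\nu:=\nu_{h^2}$ is deterministic, by left-continuity. For $y<\bar\nu$ we have $T_y<h^2$, and the first expectation in \eqref{E} is at least $Dh^3-O(h^4)$.

For $y\ge\bar\nu$ we have $T_y\ge h^2$. Since $\Delta_{T^*}=0$, replacing $T_y$ by $T^*$ lowers that expectation by at least
\[
\EE\big[\Delta_{T_y}-\kappa_1h^2|e^{-T_y}-e^{-T^*}|\big],
\]
where $\kappa_1$ bounds $|\Psi'||X|$. This is nonnegative for small $h$. On $\{T_y\ge h\}$ the integrand is nonnegative by \eqref{Delta}. On $\{T_y<h\}\in\sigma(\iota)$ its conditional mean given $\iota$ is at least $\gamma h^2/2-\kappa_1h^2(h+p_\iota)$. Consequently
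\begin{equation}\label{red}
\cE\ge D\bar\nu+\frac1h\,\EE\int_0^{T^*}e^{-t}\big(\Psi(\bar\nu)I_tX_t+P(1-I_t)\big)dt-O(h).
\end{equation}

The event $\{\tau<h^2\}$ has probability zero or one. If it has probability one, \eqref{al} and \eqref{red} give
\[
\cE\ge\tfrac D2\big(2\bar\nu+\Psi(\bar\nu)\big)-o(1)\ge\tfrac D2-o(1).
\]
Otherwise $\bar\nu=0$, since the strategy is restricted. Then \eqref{be} and \eqref{red} give
\[
\cE\ge\tfrac P2(\beta_1+\beta_2)+\frac1h\,\EE\int_{\tau\wedge T^*}^{T^*}e^{-t}\big(\Psi(0)X_t-P\big)dt-o(1).
\]
On $\{\tau\ge h\}$ the last integral is nonnegative, because it vanishes off $F$ and $\Psi(0)\underline z>P$. On $\{\tau<h\}\in\sigma(\iota)$ it is at least the integral over $[0,T^*]$, because the integrand is negative before $h$. The conditional mean of the latter is $h(\Psi(0)\alpha_\iota-P\beta_\iota)+o(h)$, which is positive by the choice of $L$.

In both cases $\cE\ge\Lambda-o(1)$. Together with Step 3 this gives $W<V$ for small $h$. We now fix such an $h$.

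\medskip
Step 5. \emph{Continuous noise.} For $\eps>0$ let $\FF^\eps$ agree with $\FF$ before $h$. For $t\ge h$ let $\cF^\eps_t$ be generated by $\iota$, the null sets and $B$ up to time $1\wedge((t-h)/\eps)$. Then $\cF^\eps_t\subset\cF_t\subset\cF^\eps_{t+\eps}$. The martingales $M^\eps_t:=\EE[M_h|\cF^\eps_t]$ are continuous and uniformly bounded, and they agree with $M$ outside $[h,h+\eps]$. The corresponding prices $X^\eps$ are uniformly bounded, and Gronwall's lemma gives $X^\eps_t\to X_t$ for $t\ne h$.

By \eqref{run} and dominated convergence, the costs of an $\FF^\eps$-strategy under $X^\eps$ and under $X$ differ by an amount which tends to zero, uniformly in the strategy. Every $\FF^\eps$-strategy is an $\FF$-strategy, so the new values satisfy $\liminf_{\eps\downarrow0}V^\eps\ge V$. Any $\FF$-strategy delayed by $\eps$ is an $\FF^\eps$-strategy, and by \eqref{run} the cost of the delay tends to zero. Hence $\limsup_{\eps\downarrow0}W^\eps\le W$, and $W^\eps<V^\eps$ for small $\eps$. \qed

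\section{Some Facts on Mean-Reverting Diffusions}\label{app:facts}

Let Assumption \ref{ass:diff} hold. Since $xb(x)\le|b(0)||x|$ and $\sigma$ is bounded, $\EE_xX_t^2$ grows at most quadratically in $t$. This gives \eqref{price}, and Doob's inequality gives $\EE_x\sup_t|Y_t|<\infty$. Also $Y_t\to0$ a.s., by \eqref{Y}. The diffusion is regular and each $g_O$ is continuous.

For $x>x'$ the difference $X^x-X^{x'}$ is nonnegative by the comparison theorem \cite[Ch.~5, Prop.~2.18]{KS91}. It is a supermartingale because $b$ is nonincreasing. Hence, for Lipschitz $f$ and $g$, the function
\[
w(x):=\inf_T\EE_x\Big[\int_0^Te^{-\lambda t}f(X_t)dt+e^{-\lambda T}g(X_T)\Big]
\]
is Lipschitz. By the general theory of optimal stopping (\cite[Ch.~I, Sec.~2]{PS}, \cite[App.~D]{KS98}), the process $\int_0^te^{-\lambda u}f(X_u)du+e^{-\lambda t}w(X_t)$ is a uniformly integrable submartingale. It is a martingale up to the first entrance of $X$ into $\{w=g\}$, and this possibly infinite time is optimal.

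\begin{thebibliography}{99}
\bibitem{BS} A.~Bar-Ilan and W.C.~Strange (1998). A model of sequential investment. \emph{J. Econom. Dynam. Control} 22, 437--463.
\bibitem{DFMM} T.~De Angelis, G.~Ferrari, R.~Martyr and J.~Moriarty (2017). Optimal entry to an irreversible investment plan with non convex costs. \emph{Math. Financ. Econ.} 11(4), 423--454. Section numbers refer to arXiv:1602.03106.
\bibitem{DFM15} T.~De Angelis, G.~Ferrari and J.~Moriarty (2015). A nonconvex singular stochastic control problem and its related optimal stopping boundaries. \emph{SIAM J. Control Optim.} 53(3), 1199--1223.
\bibitem{DFM19} T.~De Angelis, G.~Ferrari and J.~Moriarty (2019). A solvable two-dimensional degenerate singular stochastic control problem with nonconvex costs. \emph{Math. Oper. Res.} 44, 512--531.
\bibitem{DMV} J.-P.~D\'ecamps, T.~Mariotti and S.~Villeneuve (2006). Irreversible investment in alternative projects. \emph{Econom. Theory} 28, 425--448.
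\bibitem{Dixit} A.~Dixit (1995). Irreversible investment with uncertainty and scale economies. \emph{J. Econom. Dynam. Control} 19, 327--350.
\bibitem{DP} A.~Dixit and R.S.~Pindyck (1994). \emph{Investment under Uncertainty}. Princeton University Press.
\bibitem{GP} X.~Guo and H.~Pham (2005). Optimal partially reversible investment with entry decision and general production function. \emph{Stochastic Process. Appl.} 115, 705--736.
\bibitem{GT} X.~Guo and P.~Tomecek (2008). Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.} 47, 421--443.
\bibitem{KS91} I.~Karatzas and S.E.~Shreve (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\bibitem{KS98} I.~Karatzas and S.E.~Shreve (1998). \emph{Methods of Mathematical Finance}. Springer.
\bibitem{LS} J.J.~Lucia and E.S.~Schwartz (2002). Electricity prices and power derivatives: evidence from the Nordic Power Exchange. \emph{Rev. Deriv. Res.} 5, 5--50.
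\bibitem{PS} G.~Peskir and A.~Shiryaev (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.
\end{thebibliography}
\end{document}
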